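# One-Sided Matrix Completion from k Observations per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each user reveals only a few ratings, individual preferences cannot be recovered, but the Gram matrix of the items can. Cao, Liang and Valiant showed that, for an $m\times d$ matrix of rank $r$ with two observations per row, about $r^2d\log d$ rows suffice. It has remained open whether the factor $r^2$ is necessary and what the best rate is with $k$ observations per row. For $2\le k\le\sqrt{rd}$ and noise variance $\sigma^2$, we give a polynomial-time estimator with mean squared error of order
$$\frac{\sigma^2d}{mk}+\min\Big\{\frac{rd}{mk^2},\sqrt{\frac{d}{mk^2}}\Big\}.$$
The bound has no logarithmic factor and needs no incoherence or spectral gap. Under mild conditions on the dimensions, we prove a matching lower bound. It holds even without noise, provided that $k\le r/2$ or that $r$ is at least logarithmic. In particular, for $k\le r/2$, recovering the row space takes $\Theta(r^2d/k^2)$ rows. The estimator repeatedly halves a candidate subspace, and its analysis uses only second moments.

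## 1 Introduction

Given a few entries from each row of a tall low-rank matrix $X\in\mathbb R^{m\times d}$, we study how accurately the Gram matrix $X^TX$ can be learned. Rows may be users and columns items, or rows may be genetic sites and columns individuals. A row with fewer than $r=\operatorname{rank}(X)$ observations cannot be completed. The Gram matrix, which determines the similarities among the columns and their embedding, can still be estimated by pooling the rows. This task is called *one-sided matrix completion* [3].

We consider three questions about it.

- *The rank.* The Gram matrix has about $rd$ degrees of freedom, yet the guarantee of [3] requires $r^2d\log d$ rows. Can another algorithm avoid the second factor of $r$?
- *The number of observations per row.* A row with $k$ observations supplies about $k^2$ products, and these are strongly dependent. Does the error fall as $1/k$ or as $1/k^2$?
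- *Regularity.* Existing bounds carry logarithms, and those for general $k$ also depend on the condition number. Is either needed?

**Contribution.** Theorem 1 gives an estimator whose error splits in two. The part due to additive noise falls as $1/k$ and does not depend on the rank. The part due to missing entries falls as $1/k^2$, as if all the products were independent, and it continues to do so when $k$ exceeds $r$. Theorem 2 gives matching lower bounds. In the setting of [3], with two exact observations per row and bounded entries, the minimax rate is $\min\{rd/m,\sqrt{d/m}\}$. Theorem 3 shows that no algorithm can avoid the factor $r^2$ in recovering the row space.

Technically, we never bound the spectral norm of the sampling error, which is the usual source of logarithms. We discard only the weaker half of the current subspace and then draw fresh rows. The noise shrinks with the dimension, so the losses form a geometric series. A control variate then removes the first-order effect of the missing entries. For the lower bounds, we let unobserved latent coordinates play the role of noise.

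**Notations.** We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean and spectral norms. Eigenvalues $\lambda_j(\cdot)$ and singular values $\mathrm{sv}_j(\cdot)$ are in decreasing order. Projections are orthogonal, and $P^\perp=I-P$. The letters $c,C$ denote positive universal constants, which $\lesssim$ and $\asymp$ hide.

### 1.1 Related Work

**One-sided completion.** For $k=2$ and entries bounded by one, Cao, Liang and Valiant [3] prove a mean squared error of $O(rd\log d/m)$ for a nuclear norm estimator. Their evidence that $r^2$ is the right scaling is experimental. Zhang, Zhang, Nguyen and Lan [14] allow $k$ entries per row on average. They analyze a nonconvex method under an incoherent factor model, with a number of rows of order $r^5d\log d/k^2$.

**Principal components with missing data.** Spectral methods based on a reweighted Gram matrix are studied in [2, 9, 15]. For incoherent, well-conditioned matrices, Cai, Li, Chi, Poor and Chen [2] show that $r^2d/k^2+rd/k$ rows suffice up to logarithms. Their lower bounds match when the rank is constant, and their squared error contains a term proportional to $d/(mk)$ even without noise. Stephan and Zhu [12] remove logarithms at the weak recovery threshold for incoherent matrices of small rank. Lounici [8] and Gonen et al. [6] allow the signal to sit on a few coordinates, which leads to a different scaling, $(d/k)^2$.

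**Techniques.** We draw a user's $k$ items with replacement so that disjoint groups of observations are independent, as Negahban, Oh, Thekumparampil and Xu [10] do to track the dependence on $k$ in collaborative ranking. Halving with geometric sample budgets is analogous to median elimination [5] and distilled sensing [7]. Our control variate is augmented inverse probability weighting [11]. Projection onto a tangent space is familiar from debiased matrix completion [4].

## 2 Model and Approach

### 2.1 Sampling Model

Throughout, $m\ge d\ge k\ge2$. The unknown matrix $X$ is deterministic, has rows $x_1,\dots,x_m$, and satisfies
$$\frac1d\sum_jX_{ij}^4\le1\quad\text{for all }i,\qquad \frac1m\sum_iX_{ij}^2\le1\quad\text{for all }j.\tag{1}$$
Every matrix with entries in $[-1,1]$ satisfies (1). Let $\mathcal X_r$ be the set of matrices of rank at most $r$ that satisfy (1). The target is
$$G=\frac{X^TX}{md}.$$
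Thus $\|\widehat G-G\|_F^2$ is the mean squared error per entry of $X^TX/m$, which is the loss used in [3]. Note that $\|x_i\|^2\le d$ and $\operatorname{tr}G\le1$.

Each row $i$ has $k$ slots. In slot $a$ we observe a uniform position $J_{ia}\in[d]$ and the value $Y_{ia}=X_{iJ_{ia}}+\xi_{ia}$. The pairs $(J_{ia},\xi_{ia})$ are independent. Given its position, the noise has mean zero and variance at most $\sigma^2\le1$. Without noise, $k$ distinct random positions can simulate this model by repeating earlier observations at random, so our upper bounds also cover sampling without replacement.

The rates are expressed through
$$n=\frac{mk}{d},\qquad N=\frac{mk^2}{d},$$
which count observations and products per column. Since $m\ge d$, we have $n\ge k$ and $N\ge k^2$.

### 2.2 Subspace Halving

For a set $S$ of slots of row $i$ and a guess $w\in\mathbb R^d$, define
$$y_i(S,w)=w+\frac d{|S|}\sum_{a\in S}(Y_{ia}-w_{J_{ia}})\,e_{J_{ia}}.$$
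For fixed $w$,
$$\mathbb E\,y_i(S,w)=x_i,\qquad \operatorname{Cov}y_i(S,w)\preceq\frac d{|S|}\operatorname{diag}\big((X_{ij}-w_j)^2+\sigma^2\big)_{j\in[d]}.\tag{2}$$
Let $y_i$ and $y_i'$ be these vectors with $w=0$, computed from two disjoint sets of $\lfloor k/2\rfloor$ slots.

The estimator has one parameter, an integer $\rho\ge1$. Let $T\ge0$ be the least integer with $8\rho2^T\ge d$, and put $d_t=8\rho2^{T-t}$.

**Halving.** Start from a projection $P_0$. For $t=0,\dots,T-1$:

1. Draw a uniformly random batch $B_t$ of $m_t=\lceil2^{-t/4}m/100\rceil$ unused rows.
2. Form $Y_t=P_t\big(\sum_{i\in B_t}y_iy_i'^T\big)P_t$, as an operator on the range of $P_t$.
3. Let $P_{t+1}$ project onto its $d_{t+1}$ leading left singular vectors. If $\operatorname{rank}P_t\le d_{t+1}$, let $P_{t+1}=P_t$.

We run this procedure twice. The first run starts from $I$ and returns $P^{(1)}$. The second starts from $I-P^{(1)}$ and returns $P^{(2)}$. Then $P=P^{(1)}+P^{(2)}$ is a projection of rank at most $16\rho$. The two runs use at most $0.13m+2T\le m/2$ rows, because $m>2^{T+2}\ge8T$ when $T\ge1$. Let $U$ be the set of remaining rows.

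**Estimation.** Let $\Lambda$ be the coordinate projection onto $\{j:P_{jj}\le k/d\}$, and put $M=\Lambda P\Lambda$. For $i\in U$, take four disjoint sets $S_1,\dots,S_4$ of $\lfloor k/4\rfloor$ slots and set
$$z_i=y_i\big(S_2,\,My_i(S_1,0)\big),\qquad z_i'=y_i\big(S_4,\,My_i(S_3,0)\big).$$
If $k\le3$, set $z_i=y_i$ and $z_i'=y_i'$ instead. With $\mathcal T(A)=A-P^\perp AP^\perp$, the output is
$$\widehat G=\frac1{|U|d}\sum_{i\in U}\mathcal T(z_iz_i'^T).\tag{3}$$
Besides matrix products, this requires $O(\log d)$ singular value decompositions.

## 3 Learning the Gram Matrix and the Row Space

### 3.1 Performance Guarantee

**Theorem 1.** *Let $X$ satisfy (1), and put $\eta=\sum_{j>\rho}\lambda_j(G)$. Suppose that $k^2\le\rho d$, and that either $\eta=0$ or $\rho\ge k$. Then the estimator (3) satisfies*
$$\mathbb E\|\widehat G-G\|_F^2\le C\Big(\frac{\sigma^2}{n}+\frac\rho N+\frac{\eta^2}{\rho}\Big).$$

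The proof is in Appendix A. The three terms account for noise, missing entries and rank approximation. Choosing $\rho$ gives the following corollaries.

**Corollary 3.1 (Exact low-rank matrices).** *If $X\in\mathcal X_r$ and $k\le\sqrt{rd}$, then the choice $\rho=\min\{r,\lceil\sqrt N\rceil\}$ gives*
$$\mathbb E\|\widehat G-G\|_F^2\le C\Big(\frac{\sigma^2d}{mk}+\min\Big\{\frac{rd}{mk^2},\sqrt{\frac d{mk^2}}\Big\}\Big).\tag{4}$$

Indeed, if $\rho=r$ then $\eta=0$. Otherwise $\rho\ge\sqrt N\ge k$ and $\eta\le1$.

For $k=2$, this removes the logarithm from [3]. For $\sigma=0$ and $k\asymp\sqrt{rd}$, the error is $O(1/m)$. This is the order of the sampling error in a covariance matrix computed from $m$ *complete* random rows.

**Corollary 3.2 (Approximately low-rank matrices).** *If $X$ satisfies (1) and $\sum_j\lambda_j(G)^q\le R_q$ for some $q\in(0,1]$, then the choice $\rho=\max\{k,\lceil R_qN^{q/2}\rceil\}$ gives*
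$$\mathbb E\|\widehat G-G\|_F^2\le C\big(R_qN^{q/2-1}+1/n\big).$$

Here $\lambda_\rho(G)\le(R_q/\rho)^{1/q}$, so $\eta\le R_q^{1/q}\rho^{1-1/q}\le\rho/\sqrt N$.

### 3.2 Information-theoretic Lower Bound

Let
$$\mathcal R=\inf_{\widehat G}\sup_{X\in\mathcal X_r}\mathbb E\|\widehat G-G\|_F^2,$$
where the noise is $N(0,\sigma^2)$ and the infimum is over all estimators, efficient or not.

**Theorem 2.** *There are universal constants $c,c_0,C_0>0$ such that the following hold for every $\sigma\in[0,1]$.*

*(a) For every $r\ge1$, we have $\mathcal R\ge c\sigma^2/n$.*

*(b) Suppose that*
$$C_0\le r\le c_0d,\qquad k\le c_0\sqrt{rd},\qquad m\le e^{\sqrt d},\tag{5}$$
*and that either $k\le r/2$ or $r\ge C_0\log n$. Then $\mathcal R\ge c\min\{r/N,\,N^{-1/2}\}$.*

*(c) If $k=2$ and $C_0\le r\le c_0d$, then the bound in (b) holds for every $m\ge d$, even when the entries of $X$ are restricted to $[-1,1]$.*

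The proof is in Appendix B, and it applies equally to $k$ distinct positions per row. Under the conditions of (b), the rate (4) is minimax optimal up to a universal constant at every noise level. If $\sigma$ is a fixed positive constant, the lower restrictions on $r$ can be dropped: when $r<C_0$ or $r<2k$, part (a) already matches (4).

### 3.3 Performance Guarantee and Lower Bound for the Row Space

Let $P_X$ be the projection onto the row space of $X$. Since $\operatorname{tr}G\le1$, the eigenvalue $\lambda_r(G)$ is at most $1/r$. Let $\mathcal X_{r,\kappa}$ consist of those $X\in\mathcal X_r$ with $\lambda_r(G)\ge1/(\kappa r)$.

**Theorem 3.** *Let $k\le\sqrt{rd}$, and let $\widehat P$ project onto the $r$ leading left singular vectors of (3) with $\rho=r$. For every $X\in\mathcal X_{r,\kappa}$,*
$$\frac1r\,\mathbb E\|\widehat P-P_X\|_F^2\le C\kappa^2\Big(\frac{r^2d}{mk^2}+\frac{\sigma^2rd}{mk}\Big).$$
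*Conversely, if (5) holds, $k\le r/2$ and $\kappa\ge C_0$, then even for $\sigma=0$,*
$$\inf_{\widehat P}\sup_{X\in\mathcal X_{r,\kappa}}\frac1r\,\mathbb E\|\widehat P-P_X\|_F^2\ge c\min\Big\{1,\frac{r^2d}{mk^2}\Big\}.$$

The proof is in Appendix C. In this range, with $\kappa$ constant, a small error $\delta$ takes $\Theta(r^2d/(k^2\delta))$ rows. The total number of observations is then of order $(rd/\delta)(r/k)$. Short rows therefore cost a factor $r/k$ over the parameter count.

## 4 Conclusion

The error of one-sided completion consists of a noise term, set by the number of observations per column, and a missing-data term, set by the number of products per column. The quadratic dependence on the rank in [3] cannot be avoided. Two questions remain.

**Small rank without noise.** Theorem 2(b) does not cover $r<C_0$, or $r<\min\{2k,C_0\log n\}$. The upper bound holds there, but we do not claim that it is sharp as $\sigma\to0$. A row with more than $r$ exact entries constrains the row space algebraically, which may allow faster rates.

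**Nonuniform sampling.** We assume that positions are uniform. It would be useful to know the rate when some pairs of columns are rarely observed together.

## A Proof of the Upper Bound in Theorem 1

For a set $V$ of rows, write $G_V=\frac1{md}\sum_{i\in V}x_ix_i^T$. Removing rows decreases $G_V$ in the semidefinite order. We use two lemmas. The first bounds the signal that halving discards.

**Lemma A.1 (Halving).** *Let $V$ and $V'$ be the unused rows before and after a run of halving, and put $F=P_0-P_T$. Conditionally on everything before the run,*
$$\mathbb E\|FG_{V'}F\|_F^2\lesssim\frac\rho N+\frac{\eta^2}\rho+\frac{\operatorname{tr}(P_0G_V)}n.\tag{6}$$
*If $\eta=0$, then also $\mathbb E\operatorname{tr}(FG_{V'})\lesssim\rho/k$.*

The second bounds the variance of the last step.

**Lemma A.2 (Variance).** *Put $\nu=\rho/k+\operatorname{tr}(P^\perp G_U)$. Conditionally on $P$ and $U$,*
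$$\mathbb E\Big\|\widehat G-\frac m{|U|}\mathcal T(G_U)\Big\|_F^2\lesssim\frac{\sigma^2+\nu}n.$$

Let $V_1$ be the unused rows after the first run. Then
$$\mathbb E\operatorname{tr}\big((I-P^{(1)})G_{V_1}\big)\lesssim\rho/k.\tag{7}$$
If $\eta=0$, this is the last claim of Lemma A.1. If $\rho\ge k$, it follows from $\operatorname{tr}G\le1$. Since $P^\perp\preceq I-P^{(1)}$ and $U\subseteq V_1$, we obtain $\mathbb E\nu\lesssim\rho/k$.

In the second run $F=P^\perp$, so (6) and (7) give
$$\mathbb E\|P^\perp G_UP^\perp\|_F^2\lesssim\rho/N+\eta^2/\rho.\tag{8}$$
Now write
$$\widehat G-G=\Big(\widehat G-\frac m{|U|}\mathcal T(G_U)\Big)-\frac m{|U|}P^\perp G_UP^\perp+\Big(\frac m{|U|}G_U-G\Big).$$
Lemma A.2 bounds the first term, and (8) bounds the second. The third is the error in the mean of a uniform sample of $|U|$ of the matrices $x_ix_i^T/d$. These have Frobenius norm at most one, so its second moment is at most $2/m\le2\rho/N$. This proves the theorem. ∎

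### A.1 Proof of Lemma A.1

Fix a step $t$ and condition on the past. Let $W$ be the unused rows at the start of the step. Rescale $Y_t$ by $|W|/(md\,m_t)$, which does not change its singular vectors. Then
$$Y_t=A+E,\qquad A=P_tG_WP_t,\qquad \mathbb EE=0.$$
Put $Q_t=P_t-P_{t+1}$. We may assume that $Q_t\ne0$.

**Noise in one direction.** The diagonal of $P_t$ has Euclidean norm at most $\sqrt{d_t}$. By (2), the row condition in (1) and Cauchy–Schwarz,
$$\mathbb E\|P_ty_i\|^2\le d+\frac{3d}k\sum_j(P_t)_{jj}(X_{ij}^2+1)\le\frac{7d}k\sqrt{d_td},$$
where we used $k^2\le d_td$. For a fixed unit vector $w$, the column condition in (1) gives
$$\frac1{md}\sum_{i\in W}\mathbb E\langle y_i',w\rangle^2\le w^TG_Ww+\frac6k.$$
The vectors $y_i$ and $y_i'$ are independent. Sampling rows without replacement contributes nonpositive cross terms to the variance of a sum. Hence, for unit $w$ in the range of $P_t$,
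$$\mathbb E\|Ew\|^2\le\frac{7\sqrt{d_td}}{km_t}\Big(w^TAw+\frac6k\Big)\lesssim b\Big(w^TAw+\frac1k\Big),\qquad b=\frac{2^{-t/4}}n.\tag{9}$$
The last step uses $d_t\le2^{1-t}d$.

**The discarded singular values.** Let $(\theta_a,w_a)$ be the eigenpairs of $A$ on the range of $P_t$, in decreasing order. By interlacing, $\theta_a\le\lambda_a(G)$. Put $q=d_t/4\ge4\rho$, and let $\Gamma$ project onto the span of the $w_a$ with $a>q$. Since $Y_t-Y_t\Gamma$ has rank at most $q$, Weyl's inequalities give
$$\|Q_tY_t\|=\mathrm{sv}_{2q+1}(Y_t)\le\mathrm{sv}_{q+1}(Y_t\Gamma)\le\theta_{q+1}+\|E\Gamma\|_F/\sqrt q.$$
Here $\theta_{q+1}\le\eta/(q-\rho)\lesssim\eta/d_t$, and (9) gives $\mathbb E\|E\Gamma\|_F^2\lesssim b(\eta+d_t/k)$. Also $b\eta/d_t\le\eta^2/d_t^2+b^2$ and $b\le1/k$. Therefore
$$\mathbb E\|Q_tY_t\|^2\lesssim L^2,\qquad L=\frac\eta{d_t}+\sqrt{\frac bk}.$$

**The discarded signal.** The identity $\theta_aQ_tw_a=Q_tY_tw_a-Q_tEw_a$ and (9) imply
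$$\theta_a^2\,\mathbb E\|Q_tw_a\|^2\lesssim\min\{\theta_a^2,\;L^2+b\theta_a\}.\tag{10}$$
Sum over $a$, using $\min\{\theta_a^2,L^2\}\le\theta_aL$ for $a>\rho$. This gives
$$\mathbb E\|Q_tA\|_F^2\lesssim\rho L^2+\eta L+b\operatorname{tr}A\lesssim\frac{\eta^2}{d_t}+2^{-t/8}\Big(\frac\rho N+\frac{\eta^2}\rho+\frac{\operatorname{tr}(P_0G_V)}n\Big),\tag{11}$$
where we used $\eta/\sqrt N\le\rho/N+\eta^2/\rho$.

If $\eta=0$, at most $\rho$ of the $\theta_a$ are nonzero. Considering $\theta_a\le L$ and $\theta_a>L$ separately in (10) shows that $\theta_a\mathbb E\|Q_tw_a\|^2\lesssim L+b$. Hence
$$\mathbb E\operatorname{tr}(Q_tA)\lesssim\rho(L+b)\lesssim2^{-t/8}\rho/k.\tag{12}$$

**Summing the steps.** We have $F=\sum_tQ_t$, and $G_{V'}\preceq G_W$ at every step. Summing (12) proves the trace bound. For (6),
$$\|FG_{V'}F\|_F=\|G_{V'}^{1/2}FG_{V'}^{1/2}\|_F\le\sum_t\|Q_tG_{V'}Q_t\|_F.$$
The Frobenius norm is monotone on positive semidefinite matrices, so the $t$-th term is at most $\|Q_tAQ_t\|_F\le\|Q_tA\|_F$, with the matrix $A$ of that step. Minkowski's inequality, (11) and $\sum_td_t^{-1/2}\lesssim\rho^{-1/2}$ complete the proof. ∎

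### A.2 Proof of Lemma A.2

The vectors $z_i,z_i'$ are independent, with mean $x_i$ and a common covariance $C_i$. Let $\delta_{ij}$ be the mean squared error, in coordinate $j$, of the guess used in $z_i$. By (2), $C_i\preceq(7d/k)\operatorname{diag}(\delta_{ij}+\sigma^2)_j$. We claim that
$$\max_{i\in U}\sum_j\delta_{ij}\lesssim d,\qquad\frac1m\sum_{i\in U}\sum_j\delta_{ij}\lesssim d\nu,\qquad\frac1m\sum_{i\in U}\sum_jP_{jj}\delta_{ij}\lesssim k\nu.\tag{13}$$
For $k\le3$ we have $\delta_{ij}=X_{ij}^2$, and (13) follows from (1).

For $k\ge4$, note that $M^2\preceq M\preceq I$, $M_{jj}\le k/d$ and $\operatorname{tr}M\le16\rho$. By (2),
$$\sum_j\delta_{ij}\le\|x_i-Mx_i\|^2+\frac{7d}k\sum_jM_{jj}(X_{ij}^2+1).$$
Both terms are $O(d)$, which proves the first claim. By the column condition, the second term averages to $O(d\rho/k)$. For the first term, write
$$x_i-Mx_i=\Lambda P^\perp x_i+(I+\Lambda P)(I-\Lambda)x_i.$$
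We have $\frac1m\sum_{i\in U}\|P^\perp x_i\|^2=d\operatorname{tr}(P^\perp G_U)$. At most $16\rho d/k$ coordinates have $P_{jj}>k/d$, so $\frac1m\sum_i\|(I-\Lambda)x_i\|^2\le16\rho d/k$. This proves the second claim.

For the third claim, coordinates with $P_{jj}>k/d$ have $\delta_{ij}=X_{ij}^2$ and contribute at most $\operatorname{tr}P\le16\rho$. The others contribute at most $k/d$ times the second sum in (13).

Now let $\zeta=z_i-x_i$ and $\zeta'=z_i'-x_i$. The three terms in
$$z_iz_i'^T-x_ix_i^T=x_i\zeta'^T+\zeta x_i^T+\zeta\zeta'^T$$
are centered and uncorrelated. The map $\mathcal T$ is a contraction in Frobenius norm, and
$$\|\mathcal T(\zeta\zeta'^T)\|_F^2\le\|P\zeta\|^2\|\zeta'\|^2+\|\zeta\|^2\|P\zeta'\|^2.$$
By independence across rows and (13), the variance of $\widehat G$ is at most
$$\frac2{|U|^2d^2}\sum_{i\in U}\big(d+\operatorname{tr}(PC_i)\big)\operatorname{tr}C_i\lesssim\frac d{mk}(\nu+\sigma^2)+\frac d{mk^2}(k\nu+\rho)\lesssim\frac{\nu+\sigma^2}n.\qquad∎$$

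## B Proof of the Information-theoretic Lower Bound in Theorem 2

Each construction draws a uniform $\tau\in\{\pm1\}^K$ and independent side information $\omega$. The side information is revealed to the estimator. It consists of the sampled positions and of the vectors $h_j$ below. Given $(\tau,\omega)$, the rows of $X$ are i.i.d., with a law that does not depend on the positions. Put $\Sigma_\tau=\mathbb E[x_1x_1^T\mid\tau,\omega]/d$.

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which is subadditive over independent observations. Let $\bar H^2$ be the expected value of $H^2$ between the laws of the observed values, given $(\tau,\omega)$, before and after flipping one uniformly chosen coordinate of $\tau$. We use the following form of Assouad's argument.

**Lemma B.1.** *If $\bar H^2\le1/4$, then every estimator $\hat\tau$ has Hamming error $\mathrm{Ham}(\hat\tau,\tau)\ge K/8$ with probability at least $1/8$. Suppose also that, with probability at least $15/16$,*
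$$X\in\mathcal X_r,\qquad\|G-\Sigma_\tau\|_F^2\le\frac\gamma{128},\qquad\|\Sigma_\tau-\Sigma_{\tau'}\|_F^2\ge\gamma\,\frac{\mathrm{Ham}(\tau,\tau')}K\ \text{ for all }\tau'.$$
*Then $\mathcal R\ge\gamma/2048$. The same holds for any subclass of $\mathcal X_r$.*

From now on, the $u_i$ are uniform on the sphere of radius $\sqrt s$ in $\mathbb R^s$, and the $h_j$ are uniform in the unit ball of $\mathbb R^s$, all independently. The next lemma shows that $\langle u_i,h_j\rangle$ acts as noise even when up to $s/2$ other entries of the row are known.

**Lemma B.2.** *Let $s\ge16$, let $\Pi$ be a fixed projection of rank at most $s/2$, and let $v=h+v_0$ for a fixed $v_0$. Given $h$, let $\mathcal L(v,\mu)$ be the law of $(\Pi u,\langle v,u\rangle+\mu)$. Then*
$$\mathbb E_hH^2\big(\mathcal L(v,\mu),\mathcal L(v,\mu')\big)\lesssim(\mu-\mu')^2.\tag{14}$$
*If $s\varepsilon^2\le1$, then for any choice of signs,*
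$$\sum_{g=1}^s\mathbb E_hH^2\big(\mathcal L(v,0),\mathcal L(v\pm2\varepsilon e_g,0)\big)\lesssim\varepsilon^2(1+\operatorname{rank}\Pi).\tag{15}$$

The last lemma places our random matrices in the class.

**Lemma B.3.** *Suppose that the entries of $X$ have sub-Gaussian norm $O(1)$ given $(\tau,\omega)$. Then $\|G-\Sigma_\tau\|_F^2\le C/m$ with probability at least $0.99$. Suppose in addition that $m\le e^{\sqrt d}$ and that, given $u_i$, the entries of row $i$ are independent with sub-Gaussian norm $O(1)$. Then $X/C$ satisfies (1) with probability at least $0.99$.*

Dividing $X$ by a constant changes the risk by a constant factor, so we leave this rescaling implicit. Exact observations can simulate noisy ones, so in parts (b) and (c) we take $\sigma=0$. In each construction, $d'\le d/2$ *target* columns depend on $\tau$, and the other columns are *anchors*. We fix the small constant in $\varepsilon$ first, and then choose $c_0$ and $C_0$.

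**Part (a).** Let $K=d'=\lfloor d/2\rfloor$. Put $X_{ij}=1$ on anchors and $X_{ij}=\varepsilon\tau_j$ on targets, with $\varepsilon^2=\sigma^2/(4n)$. Then $X\in\mathcal X_1$ and $G=\Sigma_\tau$. Each observation of column $j$ contributes at most $\varepsilon^2/\sigma^2$ to $H^2$, so $\bar H^2\le1/4$. A flipped bit changes at least $d/2$ target–anchor entries of $\Sigma_\tau$ by $2\varepsilon/d$. Lemma B.1 applies with $\gamma=2\varepsilon^2d'/d\asymp\sigma^2/n$.

**Part (b) for $k>r/2$ and $r\ge C_0\log n$.** Let $s=r-1$ and $K=d'=\lfloor sd/(32k)\rfloor$. By (5), $d'\asymp rd/k$. Put $X_{ij}=1$ on anchors, and
$$X_{ij}=\varepsilon\tau_j+\langle u_i,h_j\rangle$$
on targets, with $\varepsilon^2=c/n$. The rank is at most $r$.

Consider a row that samples target $j$ and at most $s/2$ other targets. Apply (14) with $\Pi$ the projection onto the span of their vectors $h_l$. The row contributes $O(\varepsilon^2)$ to the expected $H^2$ for bit $j$.

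The expected number of other targets in a row is at most $s/32$. By Chernoff's bound, the expected number of rows that sample $j$ and more than $s/2$ other targets is at most $n(e/16)^{s/2}$. Hence
$$\bar H^2\le Cn\varepsilon^2+2ne^{-s/2}\le1/4.$$
As in part (a), the separation holds with $\gamma=2\varepsilon^2d'/d\asymp r/N$. Moreover $m\gamma\asymp rd/k^2\ge c_0^{-2}$, so Lemma B.3 supplies the other hypotheses of Lemma B.1.

**Part (b) for $k\le r/2$.** Let $s=\min\{r,16\lceil\sqrt N\rceil\}$, so that $k\le s/2$. Let $d'=\lfloor d/2\rfloor$ and $K=sd'$, with one vector $\tau_j\in\{\pm1\}^s$ for each target. Put
$$X_{ij}=\langle u_i,v_j\rangle,\qquad v_j=\begin{cases}h_j&\text{on anchors,}\\h_j+\varepsilon\tau_j&\text{on targets,}\end{cases}\qquad\varepsilon^2=c\min\Big\{\frac sN,\frac1s\Big\}.\tag{16}$$
For a row that samples target $j$, let $\Pi$ project onto the span of the other sampled vectors $v_l$. This projection does not depend on $(h_j,\tau_j)$. By (15), the row contributes $O(k\varepsilon^2)$ in total over the $s$ bits of $\tau_j$. There are at most $mk$ pairs of a row and a sampled target. Therefore
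$$\bar H^2\le Cmk^2\varepsilon^2/K\le1/4.$$

For the separation we use [13, Theorem 4.6.1]: if a $p\times s$ matrix has independent, centered, isotropic rows of sub-Gaussian norm $O(1)$, then its singular values lie within $C(\sqrt s+x)$ of $\sqrt p$ with probability at least $1-2e^{-x^2}$.

Let $A$ and $B_\tau$ have as rows the vectors $v_j$ of the anchors and of the targets. Since $s\le c_0d$, with probability at least $0.99$,
$$\mathrm{sv}_s(A)\ge c\sqrt{d/s},\qquad\max\{\|A\|,\|B_\tau\|\}\le C\sqrt{d/s}.\tag{17}$$
On this event, for all $\tau'$,
$$\|\Sigma_\tau-\Sigma_{\tau'}\|_F^2\ge d^{-2}\|(B_\tau-B_{\tau'})A^T\|_F^2\gtrsim\varepsilon^2\,\mathrm{Ham}(\tau,\tau')/K.$$
Thus $\gamma\asymp\varepsilon^2\asymp s/N\asymp\min\{r/N,N^{-1/2}\}$. Finally $m\gamma\asymp sd/k^2$, which is at least $c_0^{-2}$ if $s=r$, and at least $d/k\ge c_0^{-1}$ otherwise. Lemmas B.3 and B.1 give the claim.

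**Part (c).** Let $s=16$ and $d'=\lfloor d/2\rfloor$. Let $t$ be the largest power of two not exceeding $\min\{r-16,\sqrt n\}$, and put $K=td'$ and $\varepsilon^2=ct^2/n$. Give each column a sign vector $S_j\in\{\pm1\}^t$ and an amplitude $\alpha_j$. On anchors, $S_j$ cycles through the rows of a Hadamard matrix and $\alpha_j=1$. On targets, $S_j=\tau_j$ and $\alpha_j=\varepsilon$. With independent uniform $\beta_i\in\{\pm1\}$ and $g_i\in[t]$, put
$$X_{ij}=\beta_i\alpha_jS_{jg_i}+\langle u_i,h_j\rangle.$$
The rank is at most $r$, and $|X_{ij}|\le5$.

The law of a single entry does not depend on $\tau$. For a target $j$ and a column $l\ne j$, the pair $(X_{ij},X_{il})$ has law $wp_++(1-w)p_-$. Here $w$ is the fraction of coordinates on which $S_j$ and $S_l$ agree, and $p_\pm$ is the law of
$$\big(\pm\beta\varepsilon+\langle u,h_j\rangle,\;\beta\alpha_l+\langle u,h_l\rangle\big).$$
Conditioning on $\beta$ and using (14) gives $\mathbb EH^2(p_+,p_-)\lesssim\varepsilon^2$.

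Flipping one bit of $\tau_j$ moves $w$ between $Z/t$ and $(Z+1)/t$, where $Z\sim\mathrm{Bin}(t-1,1/2)$ is independent of the $h$'s. Since $H^2(p,q)\le\int(p-q)^2/(p+q)\le2H^2(p,q)$, the two mixtures are at squared Hellinger distance at most
$$\frac2{t^2}\Big(\frac t{2Z+1}+\frac t{2(t-1-Z)+1}\Big)H^2(p_+,p_-).$$
As $\mathbb E[t/(Z+1)]\le2$, this has mean $O(\varepsilon^2/t^2)$. Hence $\bar H^2\le Cn\varepsilon^2/t^2\le1/4$.

A target–anchor entry of $d\,\Sigma_\tau$ equals $\varepsilon\langle\tau_j,S_l\rangle/t+\langle h_j,h_l\rangle$. Each Hadamard row occurs at least $d/(4t)$ times, so orthogonality gives
$$\|\Sigma_\tau-\Sigma_{\tau'}\|_F^2\ge\varepsilon^2\,\mathrm{Ham}(\tau,\tau')/(t^2d).$$
Thus $\gamma\asymp\varepsilon^2/t\asymp\min\{r/N,N^{-1/2}\}$, and $m\gamma\gtrsim d\ge C_0/c_0$. Lemma B.1 and the first claim of Lemma B.3 finish the proof. ∎

### B.1 Proof of Lemma B.1

The error probability on one bit is at least $(1-\mathbb E\,\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance caused by flipping it. Since $\mathrm{TV}\le H$, Jensen's inequality gives $\mathbb E\,\mathrm{Ham}(\hat\tau,\tau)\ge K/4$. The first claim follows because $\mathrm{Ham}\le K$.

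Given $\widehat G$, let $\hat\tau$ minimize $\|\widehat G-\Sigma_{\hat\tau}\|_F$. With probability at least $1/16$, the stated event holds and $\mathrm{Ham}(\hat\tau,\tau)\ge K/8$. In that case $X$ is in the class, and
$$\|\widehat G-G\|_F\ge\tfrac12\|\Sigma_{\hat\tau}-\Sigma_\tau\|_F-\|G-\Sigma_\tau\|_F\ge\sqrt{\gamma/128}.\qquad∎$$

### B.2 Proof of Lemma B.2

Put $D=s-\operatorname{rank}\Pi\ge s/2\ge8$. Let $Z$ be one coordinate of a uniform unit vector in $\mathbb R^D$. Its density is $f(z)\propto(1-z^2)_+^{(D-3)/2}$, and $\sqrt f$ is continuously differentiable. The score is $-(D-3)z/(1-z^2)$.

The ratio $Z^2/(1-Z^2)$ is distributed as $\chi_1^2/\chi_{D-1}^2$. Its first two moments are $1/(D-3)$ and $3/((D-3)(D-5))$. Consequently, the Fisher information is $O(D)$ for location and $O(1)$ for the logarithm of the scale. Integrating along a shift and then a dilation, and using $H^2\le2$, gives
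$$H^2(\mu+aZ,\;\mu'+a'Z)\lesssim\frac{D(\mu-\mu')^2}{a^2}+\frac{(a'^2-a^2)^2}{a^4}.\tag{18}$$

Let $a=\|\Pi^\perp v\|$ and $R=\|\Pi^\perp u\|$. Given $\Pi u$, the variable $\langle v,u\rangle$ is distributed as $\langle v,\Pi u\rangle+aRZ$.

Anderson's inequality [1] states that a shift cannot increase the probability that a vector with a symmetric unimodal density lies in a symmetric convex set. Since $\|\Pi^\perp h\|^2\sim\mathrm{Beta}(D/2,(s+2-D)/2)$, it follows that
$$\mathbb E_ha^{-4}\le\mathbb E\|\Pi^\perp h\|^{-4}=\frac{s(s-2)}{(D-2)(D-4)}\lesssim1.$$
Writing $u$ as a normalized Gaussian vector gives
$$\mathbb E\frac s{R^2}=\frac{s-2}{D-2},\qquad\mathbb E\frac{\langle e_g,\Pi u\rangle^2}{R^2}=\frac{\Pi_{gg}}{D-2}.$$
Applying (18) conditionally on $\Pi u$ proves (14).

Replacing $v$ by $v\pm2\varepsilon e_g$ moves the conditional mean by $\pm2\varepsilon\langle e_g,\Pi u\rangle$. It changes $a^2$ by $\pm4\varepsilon\langle\Pi^\perp v,e_g\rangle+4\varepsilon^2\Pi^\perp_{gg}$. By (18), the sum in (15) is at most a constant times
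$$\mathbb E_h\Big[\frac{\varepsilon^2\operatorname{rank}\Pi}{a^2}+\frac{\varepsilon^2a^2+s\varepsilon^4}{a^4}\Big]\lesssim\varepsilon^2(1+\operatorname{rank}\Pi).\qquad∎$$

### B.3 Proof of Lemma B.3

The rows are conditionally independent, so $\mathbb E\|G-\Sigma_\tau\|_F^2\le\mathbb E\|x_1\|^4/(md^2)\lesssim1/m$. Markov's inequality gives the first claim.

Each column average $\frac1m\sum_iX_{ij}^2$ has conditional mean $O(1)$ and conditional variance $O(1/m)$. Chebyshev's inequality and a union bound over the $d\le m$ columns give the column condition.

For a row, let $q=\lceil\sqrt d\rceil$ and $g\sim N(0,I_d)$. Given $u_i$, expand $(\sum_jX_{ij}^4)^q$ and compare each term with the corresponding Gaussian moment. Together with Gaussian concentration for the 1-Lipschitz function $\|\cdot\|_4$, this gives
$$\mathbb E\|x_i\|_4^{4q}\le\mathbb E\|Cg\|_4^{4q}\le\big(C'(d^{1/4}+\sqrt q)\big)^{4q}.$$
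For a large constant $C''$, Markov's inequality yields $\mathbb P(\|x_i\|_4>C''d^{1/4})\le e^{-\sqrt d}/200$. A union bound over the rows completes the proof. ∎

## C Proof of the Row Space Bounds in Theorem 3

**Upper bound.** The matrix $\widehat P\widehat G$ is a best rank-$r$ approximation of $\widehat G$. Hence
$$\lambda_r(G)\,\|\widehat P^\perp P_X\|_F\le\|\widehat P^\perp G\|_F\le\|\widehat P^\perp\widehat G\|_F+\|\widehat G-G\|_F\le2\|\widehat G-G\|_F.$$
Since $\|\widehat P-P_X\|_F^2=2\|\widehat P^\perp P_X\|_F^2$, Theorem 1 gives the claim.

**Lower bound.** Use the construction (16) with $s=r$. The proofs of $\bar H^2\le1/4$ and of (17) are unchanged. Let $V_\tau$ stack $A$ above $B_\tau$, and let $P_\tau$ project onto its column space.

With probability at least $15/16$, three events hold together:

- (17) holds.
- $X/C$ satisfies (1).
- $\frac1m\sum_iu_iu_i^T\succeq I/2$, by the singular value bound quoted above and $m\ge r/c_0$.

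Then $P_X=P_\tau$ and $\lambda_r(G)\gtrsim1/r$, so the rescaled matrix lies in $\mathcal X_{r,\kappa}$.

Call $\tau'$ *admissible* if $B_{\tau'}$ satisfies the norm bound in (17). For admissible $\tau'$, the matrix $L=(-B_{\tau'}A^\dagger,\;I)$ has norm $O(1)$. It satisfies $LV_{\tau'}=0$ and $LV_\tau=B_\tau-B_{\tau'}$. Therefore
$$4\varepsilon^2\,\mathrm{Ham}(\tau,\tau')=\|L(P_\tau-P_{\tau'})V_\tau\|_F^2\lesssim\frac dr\,\|P_\tau-P_{\tau'}\|_F^2.$$
Given any estimator $\widehat P$, let $\hat\tau$ be an admissible minimizer of $\|\widehat P-P_{\hat\tau}\|_F$, chosen arbitrarily if none exists. By Lemma B.1, with probability at least $1/16$ the three events hold and $\mathrm{Ham}(\hat\tau,\tau)\ge K/8\asymp rd$. In that case
$$\frac1r\|\widehat P-P_X\|_F^2\ge\frac1{4r}\|P_{\hat\tau}-P_\tau\|_F^2\gtrsim r\varepsilon^2\asymp\min\Big\{1,\frac{r^2}N\Big\}.\qquad∎$$
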